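# The Worst-Case Price of Adaptive Welfare Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision-maker with several candidate policy classes would like to do as well as empirical welfare maximization (EWM) over the best of them. We show that no feasible rule, meaning one that picks a policy from the candidate classes, can guarantee this, even up to a constant factor. For all large $d$ and all $n\ge d$, we construct two nested classes of VC dimension at most $d$ with the following property. Every feasible rule has regret at least of order $\sqrt{d/n}/\log^{3/2}d$ in some randomized trial where one of the two full-sample EWM rules has regret at most $1/\sqrt{dn}$.

More generally, let $K\ge2$ EWM rules be fitted on $n_E$ of $n=n_E+n_H$ observations from a trial whose score has second moment at most one. Among feasible rules, the minimax remainder in an oracle inequality with any fixed leading constant has exact order $\min\{1,\sqrt{\log K/n_H},\sqrt{(d+\log K)/n}\}$. Hold-out selection achieves the remainder $\sqrt{\log K/(2n_H)}$. This constant is optimal among all rules when $K\to\infty$, $n_H\gg\max(\log K,n/\log K)$, and $d\ge(n_E/n_H)\log_2K$.

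## 1 Introduction

Anyone who designs a treatment rule from data must decide how complex it should be. A program can be withheld from everyone, targeted on one characteristic, or targeted on many. A natural benchmark for this decision is an oracle who runs EWM over each candidate class and knows which run has the highest expected welfare. Ponomarev and Shi (2026) propose Adaptive Welfare Maximization (AWM), which fits the $K$ candidates on $n_E$ observations and compares them on the other $n_H$. With known nuisance functions, their proof shows that AWM comes within $\sqrt{K\mathbb E[\Gamma^2]/n_H}$ of the oracle who uses $n_E$ observations, where $\Gamma$ is the doubly robust score. They also propose cross-validation to avoid setting data aside, and their simulations compare the result with EWM at fixed complexities.

In this paper, we determine how far that guarantee can be improved. The dependence on $K$ can be: a second moment suffices to replace $K$ by $\frac12\log K$. The need for additional observations cannot be removed. If the oracle uses the whole sample, then in the worst case every feasible rule falls behind it by order $\sqrt{d/n}$, which is the order of the worst-case regret of EWM itself. This happens already when one class consists of the policy "treat nobody" and the other adds decision stumps. It persists when the oracle's regret is multiplied by any fixed constant and $d$ is large enough.

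We then find the order of the minimax remainder for every number of classes, VC dimension, and sample split. For many sufficiently rich classes, we also find its exact constant. All the lower bounds use randomized trials with binary outcomes, so heavy tails and first-stage estimation play no role in them.

Our work belongs to the literature on constrained treatment choice that began with Kitagawa and Tetenov (2018) and was extended to observational data by Athey and Wager (2021). Mbakop and Tabord-Meehan (2021), building on Bartlett, Boucheron, and Lugosi (2002), and Fang, Xi, and Xie (2025) study the choice of policy class. The minimax lower bounds of Kitagawa and Tetenov and of Ponomarev and Shi concern regret itself. They do not limit the gap between a rule and the best EWM rule.

Several negative results in statistics are closer to our question. Kearns, Mansour, Ng, and Ron (1997) give limits for penalty-based selection. Arlot and Bartlett (2011) rule out a strong form of margin adaptivity for non-nested models. Luo and Barber (2024) show that algorithms are hard to compare when they are treated as black boxes. Nachum, Urbanke, and Weinberger (2026) bound from below the error of cross-validation as a risk estimate for empirical risk minimizers. Our bounds cover every feasible rule, including rules that know the classes and the fitting algorithm. To our knowledge, the only earlier lower bound for the comparison studied here is the classical $\sqrt{\log K/n}$ cost of choosing among fixed policies, which does not grow with $d$. Our construction borrows from the theory of sparse mixtures (Ingster, 1997; Donoho and Jin, 2004). In particular, trading the strength of rare signals against their number is an idea used by Cai, Jin, and Low (2007).

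Section 2 defines the problem, Section 3 states the results, Section 4 describes the hard experiments, and Section 5 concludes. The Appendix contains the proofs.

## 2 Setup

We observe i.i.d. copies of $W=(Y,D,X)$, consisting of an outcome, a binary treatment, and covariates. A policy is a map $\pi:\mathcal X\to\{0,1\}$. Its welfare gain is
$$V(\pi)=\mathbb E_P[\pi(X)\Gamma(W)],$$
where the score $\Gamma$ has the conditional average treatment effect as its mean given $X$. The candidate classes are $\Pi_1,\dots,\Pi_K$, with $K\ge2$ and union $\Pi$. The expected regret of a data-dependent policy $\hat\pi$ is
$$R_P(\hat\pi)=\sup_{\pi\in\Pi}V(\pi)-\mathbb E_P[V(\hat\pi)].$$

The sample is divided into parts $E$ and $H$ of sizes $n_E\ge1$ and $n_H\ge0$, with $n=n_E+n_H$. The benchmark rules are
$$\hat\pi_k^{(E)}\in\operatorname*{argmax}_{\pi\in\Pi_k}\frac1{n_E}\sum_{i\in E}\pi(X_i)\Gamma(W_i).$$
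Our results hold however ties are broken. When $n_H=0$, these are the full-sample EWM rules.

**Definition 2.1 (Rules).** *A rule maps all $n$ observations and an independent random seed to a policy. It is feasible if that policy always belongs to $\Pi$.*

Feasible rules include AWM, cross-validation with or without refitting, penalized welfare maximization, and lotteries over their outputs. A rule need not treat $E$ and $H$ differently. The split only fixes the amount of data given to the benchmark.

To isolate the cost of selection, we measure minimax performance in randomized trials.

**Assumption 2.1 (DGP).** *The space $\mathcal X$ is finite. The model $\mathbf P$ consists of the distributions under which $D$ is a fair coin independent of $(X,Y(0),Y(1))$, and the score $\Gamma=2(2D-1)Y$ satisfies $\mathbb E_P[\Gamma^2]\le1$.*

The bound on the second moment is a normalization. For $M\ge1$ and an integer $d\ge1$, define the *price of adaptation*
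$$\mathcal A_M=\sup_{\Pi_1,\dots,\Pi_K}\ \inf_{\hat\pi\text{ feasible}}\ \sup_{P\in\mathbf P}\Big\{R_P(\hat\pi)-M\min_{k\le K}R_P(\hat\pi_k^{(E)})\Big\}.$$
The outer supremum is over finite covariate spaces and classes with $VC(\Pi_k)\le d$. Thus $\mathcal A_M$ is the smallest remainder available in an oracle inequality with leading constant $M$. It depends on $(K,d,n_E,n_H)$.

## 3 The Price of Adaptation

### 3.1 A Guarantee for AWM

Let $\hat\Gamma$ be a score estimated on $E$. AWM returns the candidate $\hat\pi_k^{(E)}$ that maximizes $\sum_{i\in H}\hat\pi_k^{(E)}(X_i)\hat\Gamma(W_i)$. The first result does not need Assumption 2.1, and it allows any candidates computed from $E$.

**Theorem 1 (Upper Bound).** *Let $n_H\ge1$, and let $W$ be a draw independent of the sample. If $\mathbb E_P[\hat\Gamma(W)^2]<\infty$, then*
$$R_P(\hat\pi^{AWM})\le\min_{k\le K}R_P(\hat\pi_k^{(E)})+\sqrt{\frac{\mathbb E_P[\hat\Gamma(W)^2]\log K}{2n_H}}+b,$$
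*where $b=\mathbb E_P\big|\mathbb E_P[\hat\Gamma(W)-\Gamma(W)\mid X,(W_i)_{i\in E}]\big|$.*

The bias $b$ is zero when the true score is used. Ponomarev and Shi obtain a logarithmic dependence on $K$ only under exponential tail conditions. These conditions are unnecessary because the centered scores $(\pi-\frac12)\hat\Gamma$ have the same absolute value for every policy $\pi$.

### 3.2 Lower Bounds

Below, $c$ and $C$ are positive universal constants. Our main example concerns the simplest choice of complexity.

**Theorem 2 (Two Nested Classes).** *Let $M\ge1$, $C\log^3(eM)\le d\le n_E$, and $0\le n_H\le n_E/d$. There are classes $\Pi_1\subset\Pi_2$ with $VC(\Pi_2)\le d$ and the following property. For every feasible rule $\hat\pi$, there is a $P\in\mathbf P$ with binary outcomes such that*
$$R_P(\hat\pi)\ge M\min_{k\le2}R_P(\hat\pi_k^{(E)})+\frac{c}{\log^{3/2}(eM)}\sqrt{\frac d{n_E}}$$
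*and*
$$\min_{k\le2}R_P(\hat\pi_k^{(E)})\le\frac1M\sqrt{\frac d{n_E}}.$$
*The class $\Pi_1$ contains only the policy that treats nobody. The other members of $\Pi_2$ each treat according to one binary covariate.*

Take $n_H=0$ and $M=d$, with $d$ large. One of the two full-sample EWM rules then has regret at most $1/\sqrt{dn}$, while $\hat\pi$ has regret at least of order $\sqrt{d/n}/\log^{3/2}d$. Up to the logarithm, this is the regret one can guarantee by ignoring $\Pi_1$ and always using the larger class.

The next result covers all values of the parameters. Let
$$\psi=\min\left\{1,\ \sqrt{\frac{\log K}{n_H}},\ \sqrt{\frac{d+\log K}{n}}\right\},$$
where the middle entry is infinite if $n_H=0$.

**Theorem 3 (Minimax Rate).** *For all $K\ge2$, $d\ge1$, $n_E\ge1$, $n_H\ge0$, and $M\ge1$,*
$$\frac{c\,\psi}{\log^{3/2}(eM)}\le\mathcal A_M\le C\psi.$$

The upper bound is attained by either AWM or EWM over the union $\Pi$. So for fixed $M$, no feasible rule improves on the better of these two by more than a constant factor in the worst case. Suppose that $\log K\le d\le n_E$. The price is then $o(\sqrt{d/n_E})$ if and only if $n_H\gg n_E\log K/d$.

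Our last result identifies the constant.

**Theorem 4 (Exact Constant).** *Fix $M\ge1$. Consider a sequence along which*
$$K\to\infty,\qquad \frac{n_H}{\log K}\to\infty,\qquad\frac{n_H}{n}\log K\to\infty,\qquad d\ge\frac{n_E}{n_H}\log_2K.$$
*Then*
$$\mathcal A_M=(1+o(1))\sqrt{\frac{\log K}{2n_H}}.$$
*The same formula holds if the infimum defining $\mathcal A_M$ is taken over all rules, feasible or not.*

The third condition holds for any fixed hold-out share. In this regime, reusing the estimation sample cannot improve on AWM to first order in the worst case. Neither can averaging over folds or combining policies by voting.

### 3.3 Discussion

Theorem 1 of Ponomarev and Shi replaces each $R_P(\hat\pi_k^{(E)})$ by an approximation error plus a VC bound. Our lower bounds concern the inequality before that replacement, so they are consistent with theirs. They are also consistent with the guarantees for penalized rules in Mbakop and Tabord-Meehan (2021). Such guarantees compare a rule with an upper bound on the oracle's regret. Theorem 2 shows that the upper bound cannot be exchanged for the actual regret of the full-sample oracle.

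**Remark 1 (Efficient Scores).** In our examples $Y(0)=-Y(1)$. The efficient doubly robust score then equals $2(2D-1)Y$ exactly. The lower bounds therefore apply to EWM with the efficient score and known nuisance functions. ∎

**Remark 2 (Scope).** Theorem 2 and the lower bound in Theorem 3 cover feasible rules only. We do not claim that the factor $\log^{3/2}(eM)$ is sharp, and the constants $c$ and $C$ are not optimized. The examples use a number of covariates that can be exponential in $d$, as is usual for stumps. Particular families, such as the grid rules in the simulations of Ponomarev and Shi, may have a smaller price. ∎

## 4 The Hard Experiments

### 4.1 Design

Fix a finite index set $J$ and numbers $\gamma,\beta_j\in[-\frac12,\frac12]$. Let $\Gamma$ and $(U_j)_{j\in J}$ be independent random signs with means $\gamma$ and $\beta_j$. Let $D$ be an independent fair coin, and set
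$$X_j=\Gamma U_j,\qquad Y(1)=\Gamma/2,\qquad Y(0)=-\Gamma/2.$$
Then $2(2D-1)Y=\Gamma$, and the distribution belongs to $\mathbf P$. Observing $(Y,D,X)$ is equivalent to observing $(D,\Gamma,U)$.

The stump $\pi_j(x)=\mathbf 1(x_j=1)$ satisfies $\pi_j(X)\Gamma=(\Gamma+U_j)/2$. Its true and empirical welfare are therefore
$$V(\pi_j)=\frac{\gamma+\beta_j}2,\qquad \hat V(\pi_j)=\frac{\bar\Gamma+\bar U_j}2, \tag{1}$$
where bars denote averages over $E$. We call $U_j$ a *coin* with bias $\beta_j$. Among stumps, EWM selects a coin with the most heads. A class of $N$ policies has VC dimension at most $\log_2N$.

### 4.2 Why the Better Class Cannot Be Recognized

The idea, informally, is as follows. Consider a block of coins in which a small fraction have bias $\theta$ and the rest are fair. We include just enough biased coins that the best of them beats every fair coin with high probability. EWM then finds an optimal policy, although its in-sample welfare overstates the true value.

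Now lower the bias to $\theta'$ and increase the number of biased coins. The highest head counts have nearly the same distribution as before. The difference would show among lower head counts, but there the fair coins mask it. The two blocks thus generate nearly the same data, while their winners have different welfare. Lemma A.3 makes this precise.

## 5 Conclusion

In the worst case, the data used to fit EWM rules do not reveal which of them is best. Among feasible rules, matching the best candidate requires additional observations, at the rate given in Theorem 3. For many rich classes, the hold-out comparison in AWM uses those observations optimally. It remains open to find the sharp dependence on $M$, and to decide whether policies outside the candidate classes can lower the price when $K$ is small.

## A Appendix

Throughout, $\ell=\log K$.

### A.1 Known Results

The first inequality appears in Delyon (2009).

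**Lemma A.1.** *For all real $x$, $\exp(x-x^2/6)\le1+x+x^2/3$.*

*Proof.* The function $\log(1+x+x^2/3)-x+x^2/6$ vanishes at zero. Its derivative is $x^3/\{9(1+x+x^2/3)\}$, which has the sign of $x$. ∎

The second is a form of Fano's inequality that includes $K=2$.

**Lemma A.2.** *Suppose that $KL(Q_k\|Q_0)\le\ell/10$ for $k=1,\dots,K$. Then every possibly randomized estimator $\hat k\in\{1,\dots,K\}$ satisfies $K^{-1}\sum_kQ_k(\hat k=k)\le3/4$.*

*Proof.* Let $s$ denote this average. Under $Q_0$, the corresponding average is $1/K$. Convexity and data processing give $kl(s,1/K)\le\ell/10$, where $kl$ is the Bernoulli divergence. If $s\ge3/4$, then $kl(s,1/K)\ge kl(3/4,1/K)$. The latter exceeds $0.13$ for $K=2$, and it exceeds $\frac34\ell-0.57$ for $K\ge3$. Both values are larger than $\ell/10$. ∎

We also use the standard bound that EWM on $n$ observations, over a class of VC dimension at most $v$, has regret at most $C\sqrt{v\,\mathbb E[\Gamma^2]/n}$ relative to that class. See van der Vaart and Wellner (1996, Theorems 2.6.7 and 2.14.1) or Ponomarev and Shi (2026, Lemma A.8).

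### A.2 Two Indistinguishable Blocks

Let $F_\theta$ be the law of i.i.d. tosses of a coin with bias $\theta\in(0,\frac12]$, and let $\mathbb E_\theta$ be its expectation. Let $F_0$ and $\mathbb E_0$ refer to a fair coin. Put $u=\operatorname{artanh}\theta$ and $\kappa=\mathbb E_\theta\log(1+\theta U)$. The likelihood ratio of $t$ tosses against a fair coin is
$$L_t=\prod_{i=1}^t(1+\theta U_i)=\exp\Big(t\kappa+u\sum_{i=1}^t(U_i-\theta)\Big).$$
It is strictly increasing in the number of heads, and $\mathbb E_\theta L_t=(1+\theta^2)^t\le e^{t\theta^2}$. We write $L_E$ and $L_H$ for the ratios on the two parts of the sample.

Given $N,\rho,\rho',\theta'$, a *strong block* consists of $N$ coins that independently have bias $\theta$ with probability $\rho$ and are otherwise fair. A *weak block* is defined in the same way with $(\theta',\rho')$. Let $Q_+$ and $Q_-$ be the respective marginal laws of all $n$ tosses of all $N$ coins.

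**Lemma A.3.** *Let $h\ge4$, $0<\delta\le1/h$, $0<\varepsilon\le1/8$, and $0<\theta\le1/2$, with $\delta n_H\theta^2\le1$. Set $\theta'=\tanh((1-\varepsilon)u)$. Then $\theta-\theta'\ge\frac34\varepsilon\theta$. Moreover, there are $N$, $\rho,\rho'\in(0,1)$, and $t_*>0$ such that:*

1. *$N\le5h\exp(2n_E\theta^2)$.*
2. *In a strong block, with probability at least $1-e^{-h}$, some coin of bias $\theta$ has $L_E\ge t_*$. With probability at least $1-(h+1)e^{-h}$, no fair coin does.*
3. *$KL(Q_+\|Q_-)\le32h\min\{\varepsilon/\delta,(\varepsilon/\delta)^2\}$.*
4. *If $\delta^2n_E\theta^2\ge2048h$, then $F_\theta(L_E\ge t_*)\le e^{-h}$.*

*Proof.* The derivative of $\tanh$ is at least $3/4$ on $[0,u]$, and $u\ge\theta$. This gives the bound on $\theta-\theta'$.

Let $t_*$ maximize $t^\delta F_\theta(L_E\ge t)$ over $t>0$. A maximizer exists because $L_E$ takes finitely many values. Write $p=F_\theta(L_E\ge t_*)$ and $B=t_*^\delta p$, so that
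$$F_\theta(L_E\ge t)\le Bt^{-\delta}\quad\text{for all }t>0. \tag{A.1}$$
Define $\rho$ and $N$ by
$$\omega=\frac\rho{1-\rho}=\frac{e^h}{t_*},\qquad N=\Big\lceil\frac h{\rho p}\Big\rceil.$$
Then $h\le N\rho p\le h+1\le\frac54h$.

*Part 1.* Put $z=n_E\theta^2$. We have $F_\theta(L_E<\frac12)=\mathbb E_0[L_E\mathbf 1(L_E<\frac12)]\le\frac12$. Since $\delta\le\frac14$, it follows that $B\ge2^{-5/4}>0.42$. Markov's inequality gives $p\le e^z/t_*$, so $t_*^{1-\delta}\le e^z/0.42$. Consequently,
$$t_*\le3.2e^{4z/3},\qquad \frac1p=\frac{t_*^\delta}B\le3.2e^{z/3},\qquad\frac1\rho=1+t_*e^{-h}\le1.06e^{4z/3}.$$
Substituting into $N\le\frac54h/(\rho p)$ proves the claim.

*Part 2.* The first event fails with probability $(1-\rho p)^N\le e^{-h}$. By a change of measure, $F_0(L_E\ge t_*)\le p/t_*$. The expected number of fair coins with $L_E\ge t_*$ is thus at most
$$N(1-\rho)p/t_*=N\rho p\,e^{-h}\le(h+1)e^{-h}.$$

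*Part 3.* Let $T=\omega L_EL_H$. Apply (A.1) conditionally on $L_H$. Jensen's inequality gives $\mathbb E_\theta L_H^\delta\le e^{\delta n_H\theta^2}\le e$. Hence, for all $v>0$,
$$N\rho\,F_\theta(T\ge v)\le N\rho p\,e^{h\delta}\,v^{-\delta}\,\mathbb E_\theta L_H^\delta\le10h\,v^{-\delta}. \tag{A.2}$$

The tosses of one coin in a strong block have density $f=(1-\rho)(1+T)$ with respect to $F_0$. Set $g=(1-\rho)(1+T^{1-\varepsilon})$. By the choice of $\theta'$, the variable $T^{1-\varepsilon}$ is a constant multiple of $dF_{\theta'}/dF_0$. Therefore $g/\mathbb E_0g$ is the density of $(1-\rho')F_0+\rho'F_{\theta'}$ for some $\rho'\in(0,1)$. This defines $\rho'$.

Using $\log\mathbb E_0g\le\mathbb E_0g-1$ and then changing measure,
$$KL(Q_+\|Q_-)\le N\,\mathbb E_0\Big[f\log\frac fg-f+g\Big]=N\rho\,\mathbb E_\theta\Big[\frac{\varphi(T)}T\Big],$$
where
$$\varphi(T)=(1+T)\log\frac{1+T}{1+T^{1-\varepsilon}}-T+T^{1-\varepsilon}.$$

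For $T\ge1$, let $r$ be the logarithm in this expression. Then $0\le r\le\varepsilon\log T$ and $\varphi(T)=(1+T)(r-1+e^{-r})$. Thus
$$\varphi(T)/T\le\min\{2\varepsilon\log T,\ \varepsilon^2\log^2T\}.$$
For $T<1$, the inequality $\log y\le y-1$ gives $\varphi(T)\le(T^{1-\varepsilon}-T)^2$. Thus
$$\varphi(T)/T\le\varepsilon^2T^{1-2\varepsilon}\log^2T\le9\varepsilon^2T^{1/2}.$$
The last step uses $\varepsilon\le\frac18$ and $T^{1/4}\log^2T\le64/e^2$.

Integrating (A.2) yields
$$N\rho\,\mathbb E_\theta(\log T)_+\le\frac{10h}\delta,\qquad N\rho\,\mathbb E_\theta(\log T)_+^2\le\frac{20h}{\delta^2},\qquad N\rho\,\mathbb E_\theta\min(1,T^{1/2})\le20h.$$
With $x=\varepsilon/\delta$, we obtain
$$KL(Q_+\|Q_-)\le20h\min(x,x^2)+180h\varepsilon^2.$$
Since $\varepsilon^2\le\min(x,x^2)/16$, the claim follows.

*Part 4.* Let $A=\delta u\sqrt{n_E}$, so that $A^2\ge2048h$. By (A.1),
$$\mathbb E_\theta L_E^{\delta/2}\le\int_0^\infty\min(1,By^{-2})\,dy=2\sqrt B.$$
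Put $s=\delta u/2$. Since $e^y\ge1+y+y^2/3$ for $y\ge-1$, we have $\mathbb E_\theta e^{s(U-\theta)}\ge1+s^2/4\ge e^{s^2/8}$. Combining these bounds gives
$$B\ge\tfrac14\exp(\delta n_E\kappa+A^2/16).$$
Write $\log t_*=n_E\kappa+yu\sqrt{n_E}$. Then $B\le t_*^\delta=\exp(\delta n_E\kappa+yA)$. Hence $yA\ge A^2/16-\log4\ge A^2/32$. Hoeffding's inequality now gives $p\le e^{-y^2/2}\le e^{-A^2/2048}\le e^{-h}$. ∎

### A.3 Proofs of Theorems 1–4

For Theorems 2 and 3, we fix
$$h=20+2\log M,\qquad\varepsilon=10^{-3}h^{-3/2}.$$
The function $(h+3)h^{3/2}e^{-h/2-10}$ decreases on $[20,\infty)$ and is below $5\cdot10^{-6}$ at $h=20$. Therefore
$$M(h+3)e^{-h}\le\varepsilon/200. \tag{A.3}$$

#### A.3.1 Proof of Theorem 1

Condition on the sample $E$. Let $P$ denote integration over a fresh observation, and let $P_H$ denote the average over $H$. Put $f_k=(\hat\pi_k^{(E)}-\frac12)\hat\Gamma$ and $S=P\hat\Gamma^2$. Then $f_k^2=\hat\Gamma^2/4$ for every $k$, and the selected index $\hat k$ maximizes $P_Hf_k$.

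For $\lambda>0$, define
$$Z_k=\lambda n_H(P_H-P)f_k-\frac{\lambda^2n_H}{24}P_H\hat\Gamma^2-\frac{\lambda^2n_H}{12}S.$$
Lemma A.1 and independence give $\mathbb Ee^{Z_k}\le1$. Hence $\mathbb E\max_kZ_k\le\ell$. The last two terms of $Z_k$ do not depend on $k$, so
$$\mathbb E\max_k(P_H-P)f_k\le\inf_{\lambda>0}\Big(\frac\ell{\lambda n_H}+\frac{\lambda S}8\Big)=\sqrt{\frac{S\ell}{2n_H}}.$$
Since $\mathbb E[P_Hf_{\hat k}]\ge Pf_k$ for every $k$, it follows that $Pf_k-\mathbb E[Pf_{\hat k}]\le\sqrt{S\ell/(2n_H)}$.

For any $k$ and $k'$, the difference $Pf_k-Pf_{k'}$ is within $P\big|\mathbb E[\hat\Gamma-\Gamma\mid X]\big|$ of $V(\hat\pi_k^{(E)})-V(\hat\pi_{k'}^{(E)})$. Average over $E$, apply Jensen's inequality to $\sqrt S$, and minimize over $k$. ∎

#### A.3.2 Proof of Theorem 2

Choose $C$ so that $d\ge2^{14}h^3$. Apply Lemma A.3 with $\delta=1/h$ and $\theta^2=d/(8n_E)$. Its hypotheses hold, including the one in Part 4.

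Use the experiment of Section 4.1 with $N$ coins and $\gamma=-(\theta+\theta')/2$. Let $\Pi_1=\{0\}$ and $\Pi_2=\{0,\pi_1,\dots,\pi_N\}$, where $0$ treats nobody. Since $N+1\le6he^{d/4}\le2^d$, we have $VC(\Pi_2)\le d$. Put
$$\Delta=\frac{\theta-\theta'}4\ge\frac3{16}\varepsilon\theta.$$
Let the coins form a strong block or a weak block, each with prior probability $\frac12$. By (1), the regret of any policy in $\Pi$ lies in $[0,\theta/2]$.

*The oracle.* In a weak block, every stump has welfare at most $-\Delta$. Hence $\hat\pi_1^{(E)}=0$ has zero regret.

In a strong block, a coin of bias $\theta$ gives an optimal policy, with welfare $\Delta$. View $-\Gamma$ as a further coin. Its bias is at most $\theta$. By stochastic dominance and Part 4, its value of $L_E$ is below $t_*$ with probability at least $1-e^{-h}$.

Suppose this event and both events of Part 2 hold. Every coin $U_j$ with the most heads then has bias $\theta$ and satisfies $\bar U_j>-\bar\Gamma$. By (1), $\hat\pi_2^{(E)}$ is optimal. The prior average of $M\min_kR_P(\hat\pi_k^{(E)})$ is therefore at most
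$$M(h+3)e^{-h}\,\theta/2\le\varepsilon\theta/400,$$
by (A.3).

*Any feasible rule.* Part 3 gives $KL(Q_+\|Q_-)\le32h^3\varepsilon^2$. By Pinsker's inequality, the total variation distance is at most $0.004$. The variables $(D_i,\Gamma_i)$ are independent of the coins and have the same law in both cases.

Choosing a stump costs at least $\Delta$ in a weak block. Choosing $0$ costs $\Delta$ in a strong block, unless it has no biased coin, which has probability at most $e^{-h}$. The prior average of $R_P(\hat\pi)$ is thus at least
$$\frac\Delta2(1-0.004-e^{-h})\ge0.09\,\varepsilon\theta.$$

Subtracting the two averages shows that some $P$ in the support of the prior satisfies
$$R_P(\hat\pi)-M\min_kR_P(\hat\pi_k^{(E)})\ge\varepsilon\theta/12.$$
Since $h\le20\log(eM)$, this proves the first claim. The second follows from $R_P(\hat\pi)\le\theta/2$. ∎

#### A.3.3 Proof of Theorem 3

*Upper bound.* Benchmark regrets are nonnegative, so it suffices to consider $M=1$. Every feasible rule has regret at most $\mathbb E|\Gamma|\le1$. Theorem 1 with $\hat\Gamma=\Gamma$ gives $\mathcal A_1\le\sqrt{\ell/(2n_H)}$.

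If $\Pi$ shatters $v\ge d$ points, Sauer's lemma gives $2^v\le K(ev/d)^d$. This implies $v\le6(d+\ell)$. Hence EWM over $\Pi$ on the full sample has regret at most $C\sqrt{(d+\ell)/n}$.

*Lower bound when $n\psi^2\le h\ell$.* Take $\gamma=0$ and $K$ coins, with $\Pi_k=\{\pi_k\}$. One coin, chosen uniformly, has bias $\theta=\min\{\frac12,\sqrt{\ell/(10n)}\}$, and the others are fair. The oracle has zero regret.

The divergence from the all-fair law is $n\kappa\le n\theta^2\le\ell/10$. By Lemma A.2, every feasible rule picks a fair coin with probability at least $\frac14$. Hence
$$\mathcal A_M\ge\frac\theta8\ge\frac{\psi}{8\sqrt{10h}}.$$

*Lower bound when $n\psi^2>h\ell$.* Now $d+\ell\ge n\psi^2>h\ell$. It follows that $d\ge0.65h$ and $n\psi^2\le\frac{20}{19}d$. Apply Lemma A.3 with $\theta=\psi/4$ and $\delta=1/(h+\ell)$. The condition $\delta n_H\theta^2\le1$ holds because $n_H\psi^2\le\ell$. Part 1 gives $N\le5he^{d/7}\le2^d$.

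Take $\gamma=0$ and $K$ blocks of $N$ coins. Let $\Pi_k$ consist of the stumps of block $k$. Draw an index $S$ uniformly from $\{1,\dots,K\}$. Make block $S$ strong and all others weak, independently across blocks.

Given $S$, the divergence of the data from the law with all blocks weak is $KL(Q_+\|Q_-)$. By Part 3, this is at most $64h\varepsilon\ell$ if $\ell\ge h$, and at most $128h^3\varepsilon^2$ if $\ell<h$. Both bounds are below $\ell/10$.

By Lemma A.2, a feasible rule picks a policy outside $\Pi_S$ with probability at least $\frac14$. This costs at least $(\theta-\theta')/2$ whenever block $S$ has a biased coin. Its prior average regret is therefore at least
$$\tfrac38\varepsilon\theta\,(\tfrac14-e^{-h})\ge0.09\,\varepsilon\theta.$$

By Part 2, $\hat\pi_S^{(E)}$ is optimal with probability at least $1-(h+2)e^{-h}$. Its regret never exceeds $\theta/2$. By (A.3), $M$ times its average regret is at most $\varepsilon\theta/400$. Thus $\mathcal A_M\ge\varepsilon\theta/12=\varepsilon\psi/48$. ∎

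#### A.3.4 Proof of Theorem 4

Theorem 1 gives the upper bound. We prove the lower bound for all rules.

Fix $a\in(0,\frac13)$, and choose $\theta$ so that $n_H\kappa=(1-3a)\ell$. We have $\ell/n_H\to0$, and $\kappa\sim\theta^2/2$ as $\theta\to0$. Therefore
$$\theta\sim\sqrt{2(1-3a)\ell/n_H}.$$
Let $N=\lceil\exp(n_E\kappa-a\ell)\rceil$. The assumption on $d$ implies $N\le2^d$.

Take $\gamma=0$ and $K$ blocks of $N$ coins, with $\Pi_k$ the stumps of block $k$. One of the $KN$ coins, with uniformly chosen index $j_*$, has bias $\theta$. The others are fair, so the optimal welfare is $\theta/2$. For $t\le n$,
$$\operatorname{Var}_\theta(\log L_t)\le nu^2=O(n\ell/n_H)=o(\ell^2). \tag{A.4}$$

*The oracle.* Put $t_0=\exp(n_E\kappa-a\ell/2)$. By (A.4), the biased coin has $L_E\ge t_0$ with probability tending to one. By Markov's inequality, some other coin in its block reaches $t_0$ with probability at most $(N-1)/t_0\le e^{-a\ell/2}$. Hence $\min_kR_P(\hat\pi_k^{(E)})=o(\theta)$, uniformly in $j_*$.

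*Any rule.* In this experiment, $X$ is uniform on the cube and $\mathbb E[\Gamma\mid X]=\theta X_{j_*}$. Let $w_j$ be the posterior probability that $j_*=j$. By the Cauchy–Schwarz inequality, the posterior mean welfare of any policy $\pi$ is
$$\theta\,\mathbb E_X\Big[\big(\pi(X)-\tfrac12\big)\sum_jw_jX_j\Big]\le\frac\theta2\Big(\sum_jw_j^2\Big)^{1/2}\le\frac\theta2\sqrt{\max_jw_j}.$$

Let $L_{n,j}$ be the likelihood ratio of coin $j$ on all $n$ tosses, and put $t_1=\exp(n\kappa+a\ell)$. Changing measure to the all-fair law gives
$$\mathbb E\max_jw_j=\frac{\mathbb E_0\max_jL_{n,j}}{KN}\le\frac{t_1}{KN}+F_\theta(L_n>t_1)\le e^{-a\ell}+o(1),$$
where the last step uses (A.4). Every rule therefore has prior average welfare $o(\theta)$, and prior average regret at least $(1-o(1))\theta/2$.

The price is thus at least $(1-o(1))\sqrt{(1-3a)\ell/(2n_H)}$. Letting $a\downarrow0$ completes the proof. ∎
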